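# A short proof of bootstrap consistency for the mean squared error in semiparametric mixed effects models with known variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** González Manteiga, Lombardía, Martínez Miranda and Sperlich (2013) proposed a bootstrap estimate of the pointwise mean squared error of a marginal local linear estimator for clustered data. Their main theoretical result is that the estimated and the true error differ by a quantity tending to zero in probability. We give a short and complete proof in the setting of their argument: an i.i.d. design, random intercepts, known variances, and an error variance that is positive at the point of estimation. The proof needs neither an expansion of the mean squared error nor consistency of the pilot estimator, and it treats all cluster sizes at once. As supplements, for twice continuously differentiable regression functions we bound the rate of the approximation and correct the published expansion of the mean squared error in its two regimes of cluster sizes.

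*AMS subject classifications:* 62G08, 62G09, 62G20

*Keywords:* Mixed effects models; Local linear estimation; Bootstrap; Mean squared error; Clustered data

## 1. Introduction

Mixed effects models describe data that come in groups, such as repeated measurements on patients or survey responses from small areas. When the population mean is estimated by a kernel smoother, the dependence within groups affects its mean squared error (MSE), and with it the choice of bandwidth. González Manteiga et al. [1] estimate this error by a bootstrap that can be evaluated in closed form. Like the method of Härdle and Marron [2] for independent data, it resamples around an oversmoothed pilot fit.

The asymptotic calculations in [1] are made for the model

$$
y_{ij}=m(x_{ij})+b_i+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,q,\qquad n=\sum_{i=1}^q n_i, \tag{1.1}
$$

with a scalar covariate. Given the design, the effects $b_i$ and the errors $\varepsilon_{ij}$ are independent and centered, with known variances $B_i$ and $\sigma^2(x_{ij})$. The main result, formula (3.4) of [1], is that the bootstrap MSE minus the true MSE tends to zero in probability.

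The only earlier argument we know of is the one sketched in [1]. Following Park and Wu [5], it expands the matrices that enter the bias and the variance, separately for growing and for bounded clusters. It then compares the bootstrap with the original experiment, as in Martínez-Miranda et al. [4], and appeals to consistency of the pilot. Among related results, Lin and Carroll [3] study the same estimator for bounded clusters, and Wang [8] explains why only the diagonal of the inverse covariance matrix matters there. Shimizu [6] gives expansions for heterogeneous clusters, but for the local linear estimator without covariance weights and under $h\max_i n_i=O(1)$, where $h$ is the bandwidth.

Our proof rests on two observations.

First, the observation of [3,8] about the diagonal holds for every cluster size. A cluster has on average $O(n_i^2h^2)$ pairs in a window of width $2h$, but the corresponding entries of the inverse covariance matrix are of order at most $1/n_i$. One binomial moment therefore replaces both sets of matrix expansions.

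Second, the pilot does not have to be close to $m$. It only has to be nearly constant on the small window. This follows from oversmoothing, because moving the center of a wide window by a small fraction of its width hardly changes the weights. We measure this change by sums of absolute weights, a device familiar from Stone [7].

Section 2 introduces the estimator and the assumptions, Section 3 states the results, and Section 4 concludes. The whole proof of the main theorem is in Appendix A. Appendices B and C prove supplementary results on which it does not depend.

## 2. Marginal estimation in the semiparametric model

### 2.1. The estimator and its weights

We also number the observations by a single index $k=1,\dots,n$. Let $V$ be the conditional covariance matrix of $y$, with diagonal blocks

$$
V_i=\Sigma_i+B_i\mathbf 1\mathbf 1^\top,\qquad \Sigma_i=\operatorname{diag}\big(\sigma^2(x_{ij})\big),
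$$

and put $A=V^{-1}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_1$ for the sum of absolute entries.

For a kernel $K$, let $\varphi(u)=\sqrt{K(u)}\,(1,u)$. Given a bandwidth $g$ and a center $t$, let $\Phi=\Phi_{g,t}$ be the $n\times2$ matrix with rows $(ng)^{-1/2}\varphi((x_k-t)/g)$, and let $S=S_{g,t}=\Phi^\top A\Phi$. After rescaling the slope, the marginal estimator (2.14) of [1] reads

$$
\widehat m_g(t)=w_{g,t}^\top y,\qquad w_{g,t}=(\Phi e_1)\circ(A\Phi S^{-1}e_1), \tag{2.1}
$$

where $\circ$ is the entrywise product and $e_1=(1,0)^\top$. If $S$ is singular we set $w_{g,t}=0$. We will see that, with probability tending to one, this happens for none of the matrices we need.

The weights vanish unless $|x_k-t|\le g$. From $\Phi^\top A\Phi S^{-1}e_1=e_1$ we get

$$
\sum_k (w_{g,t})_k=1,\qquad \sum_k (w_{g,t})_k(x_k-t)=0. \tag{2.2}
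$$

### 2.2. Assumptions

Fix a point $x$. Let $h$ be the bandwidth of the estimator and $h_0$ that of the pilot. Limits are taken as $n\to\infty$, and the cluster sizes are nonrandom.

- **A1.** The $x_{ij}$ are i.i.d. with a density $f$ that is continuous and positive at $x$.
- **A2.** The functions $m$ and $\sigma^2$ are continuous at $x$. Moreover $\sigma^2(x)>0$, $\sigma^2(x_{ij})>0$ almost surely, and the $B_i$ are uniformly bounded.
- **A3.** $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.
- **A4.** $h_0\to0$, $h/h_0\to0$ and $nh\to\infty$.

The condition $\sigma^2(x)>0$ is tacit in [1], whose formulas (A.3)–(A.5) divide by this number. Everything else follows from either set of hypotheses used there, A11–A18 or A21–A24. We write $\mu_2=\int u^2K(u)\,du$ and $R(K)=\int K^2(u)\,du$.

## 3. Bootstrap estimation of the mean squared error

The bootstrap of [1] keeps the design and generates

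$$
y^*_{ij}=\widehat m_{h_0}(x_{ij})+b_i^*+\varepsilon^*_{ij},
$$

where the new effects and errors are independent and centered, with variances $B_i$ and $\sigma^2(x_{ij})$. Let $\widehat m_h^*$ be the estimator computed from these responses, and define

$$
\mathrm{MSE}=E\big[(\widehat m_h(x)-m(x))^2\mid\text{design}\big],\qquad
\mathrm{MSE}_*=E_*\big[(\widehat m^*_h(x)-\widehat m_{h_0}(x))^2\big].
$$

Write $w=w_{h,x}$. The variance is $w^\top Vw$ in both experiments. By (2.2),

$$
\mathrm{MSE}_*-\mathrm{MSE}=\mathrm{Bias}_*^2-\mathrm{Bias}^2, \tag{3.1}
$$

where

$$
\mathrm{Bias}=\sum_kw_k\{m(x_k)-m(x)\},\qquad
\mathrm{Bias}_*=\sum_kw_k\{\widehat m_{h_0}(x_k)-\widehat m_{h_0}(x)\}.
$$

**Theorem 1.** *In model (1.1), under A1–A4 and for arbitrary cluster sizes,*

$$
\mathrm{MSE}_*-\mathrm{MSE}\to0\quad\text{in probability}.
$$

This contains the consistency result of [1] in both of its cases. It requires no derivatives of $m$ or $f$, no integrability of $\sigma^{-4}$, and none of the conditions on $h^3$ and $h_0^3$ imposed there.

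The semiparametric model of [1] also allows random slopes, although the calculations there are made for intercepts and place no conditions on the additional covariates. The proof extends as follows.

**Proposition 1.** *Replace $b_i$ in (1.1) by $z_{ij}^\top b_i$, where the $b_i\in\mathbb R^r$ have known, uniformly bounded covariance matrices, and modify $V$ and the bootstrap accordingly. If the pairs $(x_{ij},z_{ij})$ are i.i.d. and $z_{ij}$ is bounded for $x_{ij}$ near $x$, then Theorem 1 remains true.*

### 3.1. The size of the errors

Since the MSE itself usually tends to zero, a relative statement is also of interest. For this we add one assumption.

- **A5.** $m''$ exists near $x$ and is continuous at $x$.

**Proposition 2.** *In model (1.1), under A1–A5 and with $n_{\max}=\max_i n_i$,*

$$
\mathrm{MSE}_*-\mathrm{MSE}=o_P\Big(h_0^4+\frac1{nh_0}+\frac{n_{\max}}n\Big).
$$

*Moreover, $\mathrm{MSE}_*/\mathrm{MSE}\to1$ in probability in each of the following situations:*

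1. *$n_{\max}=O(1)$ and $nhh_0^4=O(1)$;*
2. *$n_{\max}=O(n/q)$, the $B_i$ are bounded away from zero, and $qh_0^4=O(1)$.*

The first situation includes the hypotheses of [1] for bounded clusters.

Our proof of Theorem 1 bypasses the expansion of the MSE in Lemma 1 of [1]. That expansion is of independent interest, and we derive a corrected version in the same two regimes.

- *Case 1:* $h\min_i n_i\to\infty$. Put $\xi_{ij}=1/\sigma^2(x)$.
- *Case 2:* $n_{\max}=O(1)$ and $nh\to\infty$. Put

$$
\xi_{ij}=\frac1{\sigma^2(x)+\tau_{ij}},\qquad \tau_{ij}=\frac{B_i}{1+B_i\sum_{l\ne j}\sigma^{-2}(x_{il})}.
$$

Let $\bar\xi=n^{-1}\sum_in_iE\xi_{i1}$ and $\theta_i=E[\xi_{i1}^2]/\bar\xi^{\,2}$. Thus $\theta_i=1$ in Case 1. In Case 2 the same is true when $\sigma^2$ is constant and all clusters have the same $n_i$ and $B_i$.

**Proposition 3.** *In model (1.1), assume A1–A3, A5 and $h\to0$. In both cases $\mathrm{MSE}=\mathrm{Bias}^2+w^\top Vw$, with*

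$$
\mathrm{Bias}=\tfrac12h^2\mu_2m''(x)+o_P(h^2), \tag{3.2}
$$

$$
w^\top Vw=\Big\{\sum_i\frac{n_i^2B_i}{n^2}+\frac{R(K)}{n^2hf(x)}\sum_in_i\theta_i\big(B_i+\sigma^2(x)\big)\Big\}\{1+o_P(1)\}. \tag{3.3}
$$

**Remark 1.** Proposition 3 differs from Lemma 1 of [1] in three respects.

- The squared bias printed there has an extra factor $f(x)^2$. This appears to be a misprint, since it is absent from Remark 1 of that paper.
- The factors $\theta_i$ are missing there, and they are needed. Take $n_i=1$, $m=0$ and $\sigma^2=1$, and let $B_i$ alternate between 1 and 3. Then $nhf(x)\,\mathrm{MSE}/R(K)$ tends to $8/3$, whereas the printed formula gives 3.
- We do not claim the remainder rates printed there, since continuity of $m''$ and $\sigma^2$ supplies no rate.

**Remark 2.** The hypotheses of [1] do not force the variance of the pilot to vanish. They allow $h_0=h^{9/10}$, $n_1\asymp h^{-5/2}$, $n_i\asymp h^{-3/2}$ for $i\ge2$, and $q\asymp\log(1/h)$. Then $n_1/n\to1$, and by (3.3) the variance of $\widehat m_{h_0}(x)$ tends to $B_1$. Theorem 1 covers this situation without further argument.

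## 4. Conclusions

With known variances, consistency of the bootstrap MSE follows from two properties of the weights. Their absolute sum is bounded, and the pilot weights change little across the smaller window. Neither property depends on the cluster sizes. Like the argument in [1], ours concerns the estimator (2.1) at a fixed point and along given bandwidth sequences. We make no claim about estimated variances or data-driven bandwidths.

## Appendix

### A.1. Appendix A: proof of Theorem 1

Fix an interval $U$ centered at $x$ on which $f$, $m$, $\sigma^2$ and $\sigma^{-2}$ are bounded, and let $J_g=[x-g,x+g]$. We write $k\in U$ for $x_k\in U$, and likewise for other intervals. For large $n$ all windows below lie in $U$, so only the submatrix $A_U=(A_{kl})_{k,l\in U}$ enters (2.1). The letters $c$ and $C$ denote positive constants independent of $n$ and of the cluster sizes. We set $0/0=0$.

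Let $M_i$ be the number of points of cluster $i$ in $U$, and let $\sigma_k^2=\sigma^2(x_k)$. The matrix $A$ is block diagonal, and within cluster $i$ the Sherman–Morrison formula gives

$$
A_{kl}=\frac{1\{k=l\}}{\sigma_k^2}-\frac{B_i\,\sigma_k^{-2}\sigma_l^{-2}}{1+B_i\sum_j\sigma^{-2}(x_{ij})}.
$$

In particular $0\le A\le\operatorname{diag}(\sigma_k^{-2})$ as quadratic forms. Also $A_{kk}V_{kk}\ge1$ by the Cauchy–Schwarz inequality. Hence, for $k,l\in U$ in cluster $i$,

$$
\|A_U\|\le C,\qquad A_{kk}\ge c,\qquad |A_{kl}|\le C/M_i\quad(k\ne l). \tag{A.1}
$$

**Lemma 1.** *If $g\to0$ and $ng\to\infty$, then $|\Phi_{g,x}|\le C$ and $S_{g,x}\ge cI$ with probability tending to one.*

**Proof.** Write $\Phi=\Phi_{g,x}$. The matrix $\Phi^\top\Phi$ converges in probability to $f(x)\operatorname{diag}(1,\mu_2)$, because its mean has this limit and its entries have variance $O(1/(ng))$. This bounds $|\Phi|$. By (A.1), the diagonal of $A$ contributes at least $c\,\Phi^\top\Phi$ to $S_{g,x}$.

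Let $N_i$ be the number of points of cluster $i$ in $J_g$. Given $M_i$, it is binomial with $M_i$ trials and success probability $\pi\le Cg$. Therefore

$$
E\sum_{\substack{k,l\in J_g\\k\ne l}}|A_{kl}|\le C\sum_iE\,\frac{N_i(N_i-1)}{M_i}\le C\pi^2\sum_iEM_i\le Cng^2. \tag{A.2}
$$

The entries of $\Phi$ are $O((ng)^{-1/2})$, so the off-diagonal part of $A$ contributes only $O_P(g)$ to $S_{g,x}$. ∎

**Lemma 2.** $\Delta:=\max_{k\in J_h}|\Phi_{h_0,x_k}-\Phi_{h_0,x}|\to0$ *in probability.*

**Proof.** Fix $k$ and condition on $x_k=t\in J_h$. With $s=(t-x)/h_0$ and $u_l=(x_l-x)/h_0$,

$$
|\Phi_{h_0,t}-\Phi_{h_0,x}|^2=\frac1{nh_0}\sum_l|\varphi(u_l-s)-\varphi(u_l)|^2 .
$$

The summands are bounded. Those with $l\ne k$ are independent and vanish unless $l\in J_{2h_0}$. The right side thus has variance at most $C/(nh_0)$ and mean at most

$$
\frac C{nh_0}+C\sup_{|s|\le h/h_0}\int|\varphi(u-s)-\varphi(u)|^2\,du .
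$$

This bound tends to zero, since translation is continuous in $L^2$. Apply Chebyshev's inequality and sum over $k$. For each $\epsilon>0$ and all large $n$,

$$
P(\Delta^2>\epsilon)\le nP(x_1\in J_h)\,\frac{C}{\epsilon^2nh_0}\le\frac C{\epsilon^2}\,\frac h{h_0}\to0 .\qquad ∎
$$

**Proof of Theorem 1.** All bounds below hold with probability tending to one. By Lemma 1 and (A.1), both factors in (2.1) have bounded Euclidean norm when $t=x$ and $g\in\{h,h_0\}$. Since $|a\circ b|_1\le|a|\,|b|$, we get $|w|_1\le C$. Consequently

$$
|\mathrm{Bias}|\le C\sup_{t\in J_h}|m(t)-m(x)|\to0 .
$$

Now take $g=h_0$ and move the center from $x$ to any design point in $J_h$. The matrix $\Phi$ changes by at most $\Delta$, so $S=\Phi^\top A\Phi$ changes by at most $C\Delta$. By the two lemmas, the new matrix $S'$ still satisfies $S'\ge cI$, and $S'^{-1}-S^{-1}=S'^{-1}(S-S')S^{-1}$ has norm at most $C\Delta$. Both factors in (2.1) therefore change by at most $C\Delta$ in Euclidean norm. Using $|a\circ b|_1\le|a|\,|b|$ again,

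$$
\max_{k\in J_h}|w_{h_0,x_k}-w_{h_0,x}|_1\le C\Delta .
$$

It follows that

$$
\mathrm{Bias}_*=d^\top y,\qquad d=\sum_kw_k\,(w_{h_0,x_k}-w_{h_0,x}),\qquad |d|_1\le C\Delta. \tag{A.3}
$$

The vector $d$ depends only on the design. It is supported in $U$, where $E[y_l^2\mid\text{design}]=m(x_l)^2+V_{ll}\le C$. Hence

$$
E\big[\,|\mathrm{Bias}_*|\;\big|\;\text{design}\big]\le C\Delta .
$$

By Lemma 2 and Markov's inequality, $\mathrm{Bias}_*\to0$ in probability. The theorem follows from (3.1). ∎

### A.2. Appendix B: rates and expansions

We keep the notation of Appendix A. We will use that a binomial variable $N$ with mean $\lambda$ satisfies $EN^s\le C(\lambda+\lambda^s)$ for $s=2,3$.

**Proof of Proposition 2.** By (2.2), the vector $d$ in (A.3) annihilates affine functions of the design points. It is supported in $J_{2h_0}$. Taylor's formula gives

$$
\mathrm{Bias}=O_P(h^2)=o_P(h_0^2),\qquad \Big|\sum_ld_l\,m(x_l)\Big|\le Ch_0^2|d|_1=o_P(h_0^2).
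$$

It remains to bound $d^\top Vd$, the conditional variance of $\mathrm{Bias}_*$. By (A.1), the rows of $A_U$ have bounded absolute sums. So, with probability tending to one, the entries of the pilot weights in (A.3), and hence those of $d$, are at most $C/(nh_0)$ in absolute value.

Put $D_i=\sum_j|d_{ij}|$. Then $D_i\le CL_i/(nh_0)$, where $L_i$ counts the points of cluster $i$ in $J_{2h_0}$. The third binomial moment gives

$$
\sum_iD_i^3=O_P\big((nh_0)^{-2}+(n_{\max}/n)^2\big).
$$

By the Cauchy–Schwarz inequality,

$$
d^\top Vd\le C\sum_iD_i^2\le C|d|_1^{1/2}\Big(\sum_iD_i^3\Big)^{1/2}=o_P\Big(\frac1{nh_0}+\frac{n_{\max}}n\Big).
$$

Together with (3.1) and Chebyshev's inequality, this proves the first assertion.

The weights $w_k$ sum to one and are supported on the $N=O_P(nh)$ points in $J_h$. Thus

$$
\mathrm{MSE}\ge c|w|^2+\sum_iB_i\Big(\sum_jw_{ij}\Big)^2\ge\frac cN+\frac{\min_iB_i}q ,
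$$

which gives both statements about the ratio. ∎

**Proof of Proposition 3.** Let $u_k=(x_k-x)/h$ and $\lambda_i=n_ih$, and let $N_i$ count the points of cluster $i$ in $J_h$. The $\xi_k$ lie between two positive constants, so the first expression in braces in (3.3) has the exact order

$$
v_n=\frac1{nh}+\sum_i\frac{n_i^2B_i}{n^2}.
$$

*Step 1: reduction to the diagonal.* Put $\rho_i=N_i/M_i$ in Case 1 and $\rho_i=1\{N_i\ge2\}$ in Case 2, so that $0\le\rho_i\le1$. The formula for $A$ shows that $A_{kk}=1/(\sigma_k^2+\tau_k)$, and that $|A_{kk}-\sigma_k^{-2}|\le C/M_i$ for $k\in U$ in cluster $i$. By (A.1) and the continuity of $\sigma^2$, uniformly in $i$ and in the points $k\in J_h$ of cluster $i$,

$$
\sum_{l\in J_h}\big|A_{kl}-\xi_k1\{k=l\}\big|\le C\rho_i+o(1). \tag{A.4}
$$

For $s=1,2$ we have

$$
EN_i^s\le C(\lambda_i+\lambda_i^s),\qquad E[N_i^s\rho_i]\le Ch(\lambda_i+\lambda_i^s). \tag{A.5}
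$$

For the second bound in Case 1, conditioning on $M_i$ gives $E[N_i^{s+1}/M_i]\le Ch(1+\lambda_i^s)$, and $\lambda_i\ge1$ for large $n$. In Case 2, use $N_i\le C$ and $P(N_i\ge2)\le Ch^2$.

*Step 2: the weights.* Let the $a_i$ be bounded constants, let $s\in\{1,2\}$, and let $\psi$ be bounded and vanish outside $[-1,1]$. Then

$$
\frac1{nh}\sum_{i,j}a_i\xi_{ij}^s\psi(u_{ij})=f(x)\Big(\int\psi\Big)\sum_i\frac{n_i}n\,a_iE\xi_{i1}^s+o_P(1). \tag{A.6}
$$

Indeed, $\xi_{ij}$ is independent of $x_{ij}$, which gives the mean. The variance is $O(1/(nh))$ because the sum splits into independent blocks of bounded size, namely single observations in Case 1 and clusters in Case 2.

By (A.4)–(A.6), $S_{h,x}=f(x)\bar\xi\operatorname{diag}(1,\mu_2)+o_P(1)$. Insert this and (A.4) into (2.1). With probability tending to one,

$$
w_k=\widetilde w_k+r_k,\qquad \widetilde w_k=\frac{\xi_kK(u_k)}{nhf(x)\bar\xi},\qquad |r_k|\le\frac{C(\rho_i+\eta_n)}{nh}\,1\{k\in J_h\},
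$$

for $k$ in cluster $i$, where $\eta_n=o_P(1)$ does not depend on $k$. Now (A.5) yields $|r|_1=o_P(1)$ and

$$
r^\top Vr\le\frac C{(nh)^2}\sum_i(N_i+B_iN_i^2)(\rho_i+\eta_n^2)=o_P(v_n). \tag{A.7}
$$

*Step 3: the bias.* By (A.6), $\sum_kw_ku_k^2=\mu_2+o_P(1)$. Taylor's formula, (2.2) and $|w|_1=O_P(1)$ give (3.2).

*Step 4: the variance.* Write

$$
\widetilde w^\top V\widetilde w=\sum_{i,j}\big(\sigma^2(x_{ij})+B_i\big)\widetilde w_{ij}^2+\sum_iB_iP_i,\qquad P_i=\sum_{j\ne l}\widetilde w_{ij}\widetilde w_{il}\ge0 .
$$

By (A.6), the first sum equals the term containing $R(K)$ in (3.3), up to $o_P(1/(nh))$. We claim that

$$
\sum_iB_iP_i=\sum_i\frac{n_i^2B_i}{n^2}+o_P(v_n).
$$

In Case 2, $EP_i\le C/n^2$, so both sums are $O_P(1/n)=o_P(v_n)$. In Case 1, uniformly in $i$, the variable $(n/n_i)\sum_j\widetilde w_{ij}$ has mean $1+o(1)$ and variance $O(1/\lambda_i)$, while $(n/n_i)^2\sum_j\widetilde w_{ij}^2$ has mean $O(1/\lambda_i)$. Hence $\max_iE|(n/n_i)^2P_i-1|\to0$, which proves the claim.

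Finally, (A.7) and the triangle inequality for the norm $(a^\top Va)^{1/2}$ allow us to replace $\widetilde w$ by $w$. ∎

### A.3. Appendix C: random slopes and several covariates

**Proof of Proposition 1.** Shrink $U$ so that $z_k$ is bounded for $k\in U$. Appendix A used the covariance structure only through $\|A_U\|\le C$, the bound $V_{kk}\le C$ on $U$ (which gives $A_{kk}\ge c$), and (A.2). The first follows from $V\ge\operatorname{diag}(\sigma_k^2)$ and the second is immediate. We verify (A.2).

Fix a cluster with $n_i\ge2$ and number its observations $1,\dots,n_i$. Put

$$
\zeta_j=z_j1\{x_j\in U\},\qquad \Gamma=E\zeta_1\zeta_1^\top,\qquad T=I+\sum_{j\ge3}\zeta_j\zeta_j^\top,\qquad T_+=I+\sum_{j\ge1}\zeta_j\zeta_j^\top .
$$

The $\zeta_j$ are bounded and lie almost surely in the range of $\Gamma$. Hence $\zeta_j\zeta_j^\top\le C\Gamma$ and $T_+\le CT$.

If the covariance matrix $B_i$ is invertible, Woodbury's formula gives

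$$
A_{12}=-\frac{z_1^\top Gz_2}{\sigma_1^2\sigma_2^2},\qquad G=\Big(B_i^{-1}+\sum_j\sigma_j^{-2}z_jz_j^\top\Big)^{-1}\le CT^{-1}.
$$

For $x_1,x_2\in U$ it follows that

$$
|A_{12}|\le C\big(\zeta_1^\top T^{-1}\zeta_1+\zeta_2^\top T^{-1}\zeta_2\big)\le C\operatorname{tr}(T^{-1}\Gamma).
$$

By continuity this also holds for singular $B_i$. The last bound is independent of observations 1 and 2, and by symmetry

$$
E\operatorname{tr}(T^{-1}\Gamma)=E\,\zeta_1^\top T^{-1}\zeta_1\le C\,E\,\zeta_1^\top T_+^{-1}\zeta_1=\frac C{n_i}E\operatorname{tr}(I-T_+^{-1})\le\frac{Cr}{n_i}.
$$

Each of the $n_i(n_i-1)$ ordered pairs falls in $J_g$ with probability $O(g^2)$. Summing over pairs and clusters gives (A.2). ∎

**Remark 3.** Theorem 1 also holds for covariates in $\mathbb R^p$, with a bounded, compactly supported probability density $K$ and with $nh^p\to\infty$ in A4. In Appendix A, intervals become balls, and each bandwidth $g$ is replaced by $g^p$ in the normalizations and counts. The limit in Lemma 1 becomes $f(x)\int\varphi^\top\varphi$, which is positive definite because a nonzero affine function vanishes only on a null set. The last bound in Lemma 2 becomes $C\epsilon^{-2}(h/h_0)^p$. The rest is unchanged.

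## References

[1] W. González Manteiga, M.J. Lombardía, M.D. Martínez Miranda, S. Sperlich, Kernel smoothers and bootstrapping for semiparametric mixed effects models, Journal of Multivariate Analysis 114 (2013) 288–302.

[2] W. Härdle, J.S. Marron, Bootstrap simultaneous error bars for nonparametric regression, Annals of Statistics 19 (1991) 778–796.

[3] X. Lin, R.J. Carroll, Nonparametric function estimation for clustered data when the predictor is measured without/with error, Journal of the American Statistical Association 95 (2000) 520–534.

[4] M.D. Martínez-Miranda, R. Raya-Miranda, W. González-Manteiga, A. González-Carmona, A bootstrap local bandwidth selector for additive models, Journal of Computational and Graphical Statistics 17 (2008) 38–55.

[5] J.G. Park, H. Wu, Backfitting and local likelihood methods for nonparametric mixed-effects models with longitudinal data, Journal of Statistical Planning and Inference 136 (2006) 3760–3782.

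[6] Y. Shimizu, Nonparametric regression under cluster sampling, arXiv:2403.04766, 2024.

[7] C.J. Stone, Consistent nonparametric regression, Annals of Statistics 5 (1977) 595–620.

[8] N. Wang, Marginal nonparametric kernel regression accounting for within-subject correlation, Biometrika 90 (2003) 43–52.
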